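# How Much Momentum Can the NGN Step-size Take? A Convergence Threshold of Sharp Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** NGN-M combines the non-negative Gauss–Newton (NGN) step-size, whose hyperparameter is $c$, with heavy-ball momentum $\beta$. Islamov et al. (2025) proved an $\mathcal O(1/\sqrt K)$ rate for it on convex $L$-smooth finite sums. Their theorem never allows $\beta\ge 0.21$, and it gives this rate only when $\beta=\mathcal O(1/\sqrt K)$. They left general $\beta$ open. We determine the admissible range of $c$ for every $\beta$, up to an absolute constant. If $cL\le (1-\beta)^{1/3}/(4\beta^2)$, then under the same assumptions NGN-M converges at rate $\mathcal O(1/K)$ to an error level that is proportional to $cL$ and independent of $\beta$. The $\mathcal O(1/\sqrt K)$ rate therefore holds for every fixed momentum, without interpolation, bounded gradients or bounded iterates. Conversely, if $cL\ge C(1-\beta)^{1/3}/\beta^2$ for an absolute constant $C$, then NGN-M diverges exponentially on some smooth convex problem that satisfies interpolation.

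## 1 Introduction

Polyak-type step-sizes use the observed loss to scale each gradient step, which reduces the cost of tuning. The NGN step-size of Orvieto and Xiao (2024) is a prominent example. On smooth convex problems its error stays bounded for every value of its hyperparameter $c$, and the limiting error vanishes as $c\to0$.

Islamov et al. (2025) added heavy-ball momentum to NGN. Their method, NGN-M, is robust in experiments with $\beta=0.9$, but their theory covers a very different regime. With $\lambda=\beta/(1-\beta)$, their main theorem assumes

$$\lambda\le\min\Big\{cL,\ \frac{1}{2(1+cL)(1+2cL)}\Big\}\tag{1}$$

and bounds the expected error after $K$ steps by

$$\frac{(1+2cL)^2\|x^0-x^*\|^2}{cK}+8cL(1+2cL)^2\sigma_{\rm int}^2+2cL\max\{2cL-1,0\}\sigma^2_{\rm pos}.\tag{2}$$

The noise levels $\sigma^2_{\rm int}$ and $\sigma^2_{\rm pos}$ are defined in Section 4. Condition (1) sends the momentum to zero both for small and for large $c$. The authors suggest that the restriction may come from the proof technique, and they leave arbitrary $\beta$ as an open problem.

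We show that much of the restriction can be removed and that the rest is necessary. The answer is governed by

$$\bar\kappa(\beta):=\frac{(1-\beta)^{1/3}}{\beta^2},\qquad \bar\kappa(0):=\infty.$$

This paper makes three contributions.

1. We prove convergence of NGN-M whenever $cL\le\bar\kappa(\beta)/4$ (Theorem 1). This region contains (1) and includes every $\beta\in[0,1)$. For large $cL$, the bound also improves each term of (2).
2. We obtain the $\mathcal O(1/\sqrt K)$ rate for any constant momentum. With a decaying step-size, the same rate holds up to a logarithm without knowledge of $K$ or $L$ (Theorem 2).
3. We prove exponential divergence when $cL\ge C\bar\kappa(\beta)$ (Theorem 3). The region in Theorem 1 is thus optimal up to an absolute constant, uniformly in $\beta$.

## 2 Related Works

**NGN Step-size.** NGN is a relative of the stochastic Polyak step-size (Loizou et al., 2021). Orvieto and Xiao (2024) analyzed it by splitting the step-size into a deterministic part and a small random part, and Islamov et al. (2025) carried this argument over to NGN-M. Schaipp et al. (2026) quantify the robustness of NGN through a stability index, but their theory does not cover momentum. Orabona and D'Orazio (2025) view Polyak-type methods as gradient descent on surrogate losses. Our proof also uses a surrogate loss, although only as a potential.

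**Polyak Step-size and Heavy-ball Momentum.** Oikonomou and Loizou (2024) prove convergence of MomSPS$_{\max}$ to a neighborhood for restricted $\beta$. Their decreasing variants converge exactly when the iterates are bounded. MoMo (Schaipp et al., 2024) has an $\mathcal O(1/\sqrt K)$ rate under interpolation. Zhang et al. (2026) allow any $\beta$ by multiplying the Polyak ratio by $(1-\sqrt\beta)^2$. Without interpolation they reach a neighborhood of the solution, and their exact convergence results need summable momentum parameters. None of these results applies to NGN-M.

**Instability of Heavy-ball Momentum.** Goujaud et al. (2023) obtain counterexamples for the constant step-size method by prescribing a cycle and fitting a function to it. Hernanz (2026) uses spirals. One of our constructions follows this strategy, with the added constraint that the function values must produce the prescribed step-sizes. The other uses the known fact that the heavy-ball method is stable on a linear field only if the spectrum lies in an ellipse (see, e.g., Azizian et al., 2020).

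**Table 1.** Guarantees on smooth convex problems without interpolation. Problem-dependent constants are hidden.

| Method | Rate | Momentum allowed for this rate | Momentum allowed as $cL\to\infty$ |
|---|---|---|---|
| SHB-PS (Zhang et al., 2026) | $\mathcal O(1/K+\sigma^2_{\rm int})$ | any | not applicable |
| NGN (Orvieto and Xiao, 2024) | $\mathcal O(1/\sqrt K)$ | none | none |
| NGN-M (Islamov et al., 2025) | $\mathcal O(1/\sqrt K)$ | $\mathcal O(1/\sqrt K)$ | order $(cL)^{-2}$ |
| NGN-M (**this work**) | $\mathcal O(1/\sqrt K)$ | any | order $(cL)^{-1/2}$, which is optimal |

## 3 The NGN-M Algorithm and What to Expect

We study the algorithm of Islamov et al. (2025) without modification.

> **Algorithm 1 (NGN-M).** Take $x^{-1}=x^0$, $c>0$ and $\beta\in[0,1)$. For $k=0,1,\dots$, sample a batch $S_k$ and set
> $$\gamma_k=\frac{c}{1+\frac{c}{2f_{S_k}(x^k)}\|\nabla f_{S_k}(x^k)\|^2},\qquad x^{k+1}=x^k-(1-\beta)\gamma_k\nabla f_{S_k}(x^k)+\beta(x^k-x^{k-1}).$$

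If $f_{S_k}(x^k)=0$, the gradient vanishes and we put $\gamma_k=c$.

Two informal observations explain the form of $\bar\kappa$. They serve only as motivation.

For large $cL$, an NGN step $u$ can be almost a reflection. It may reduce the squared distance to the solution by only about $\|u\|^2/\sqrt{cL}$, while momentum can add about $\beta\|u\|^2$. This suggests the condition $cL\lesssim\beta^{-2}$.

For small $cL$, the step-size varies by a relative amount $cL$, so the mean update is no longer a gradient field. It can have a contracting part $a\approx cL$ and a rotating part $b\approx(cL)^2$. Momentum close to one tolerates rotation only when $b^2\lesssim(1-\beta)a$. This suggests $(cL)^3\lesssim1-\beta$.

## 4 Theoretical Analysis of NGN-M

### 4.1 Problem Formulation and Notation

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. It has a minimizer $x^*$, and $f^*=f(x^*)$. For a batch $S$, let $f_S=|S|^{-1}\sum_{i\in S}f_i$ and $f_S^*=\inf f_S$. The batches are i.i.d. and satisfy $\mathbb E f_S=f$. We write $\mathbb E_k$ for expectation conditional on $S_0,\dots,S_{k-1}$.

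**Assumption 1.** Every $f_i$ is non-negative, convex and $L$-smooth.

We use the finite quantities

$$\sigma^2_{\rm int}=\mathbb E[f^*-f_S^*],\qquad\sigma^2_{\rm pos}=\mathbb E[f_S^*],\qquad \mathcal E_0=f(x^0)-f^*+\sigma^2_{\rm int},\qquad\lambda=\frac\beta{1-\beta}.$$

Interpolation means $\sigma_{\rm int}^2=0$. The point $\bar x^{K-1}$ is drawn uniformly from $x^0,\dots,x^{K-1}$.

### 4.2 Convergence Guarantees

**Theorem 1.** *Let Assumption 1 hold, let $\beta\in[0,1)$, and let $0<cL\le\bar\kappa(\beta)/4$. Then for every $K\ge1$, NGN-M satisfies*

$$\mathbb E\big[f(\bar x^{K-1})-f^*\big]\le\frac{2(1+cL)\|x^0-x^*\|^2}{cK}+\frac{11\lambda\mathcal E_0}{K}+64cL\,\sigma^2_{\rm int}+50\max\{2cL-1,0\}\,\sigma^2_{\rm pos}.$$

*In particular, for every fixed $\beta\in[0,1)$, the choice $c=\Theta(1/\sqrt K)$ gives error $\mathcal O(1/\sqrt K)$.*

We note four consequences.

(i) Practical momentum values are covered. For $\beta=0.9$ it suffices that $cL\le1/7$, and for $\beta=0.99$ that $cL\le1/20$.

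(ii) Momentum enters the bound only through a term of order $1/K$. The coefficient of the leading $1/\sqrt K$ term does not depend on $\beta$.

(iii) The earlier theorem is recovered up to an absolute constant. Condition (1) gives $4\lambda^2cL\le cL/(1+3cL)^2\le1$, so $4\beta^2cL\le(1-\beta)^2$ and Theorem 1 applies. It also gives $\lambda\mathcal E_0\le cL(\frac L2\|x^0-x^*\|^2+\sigma_{\rm int}^2)$, so our bound is at most a constant times (2).

(iv) Under (1) with $cL$ large, the three terms of (2) improve by factors of order $cL$, $(cL)^2$ and $cL$, respectively.

**Theorem 2.** *Let Assumption 1 hold, and take any $\beta\in[0,1)$ and $c_0>0$. Run NGN-M with $c_k=c_0/\sqrt{k+1}$ in place of $c$ at step $k$. Let $\hat x^{K-1}$ be the average of $x^0,\dots,x^{K-1}$ with weights proportional to $c_k/(1+c_kL)$. Then $\mathbb E[f(\hat x^{K-1})-f^*]=\mathcal O(\log K/\sqrt K)$. If $c_0L\le\min\{1/2,\bar\kappa(\beta)/4\}$, then*

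$$\mathbb E\big[f(\hat x^{K-1})-f^*\big]\le\frac{1+c_0L}{\sqrt K}\Big(\frac{2\|x^0-x^*\|^2}{c_0}+11\lambda\mathcal E_0+64c_0L\sigma^2_{\rm int}(1+\ln K)\Big).$$

### 4.3 Optimality of the Step-size Range

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\beta\in(0,1)$ and $c,L>0$ satisfy $cL\ge C\bar\kappa(\beta)$. Then there are a finite sum satisfying Assumption 1 with $f^*=\sigma_{\rm int}^2=\sigma_{\rm pos}^2=0$, a point $x^0$, and numbers $m_0>0$ and $r>1$ such that NGN-M with batch size one satisfies*

$$\mathbb E\big[f(x^{k-1})+f(x^k)\big]\ge m_0r^k\qquad\text{for all }k\ge1.$$

*In particular, $\mathbb E f(\bar x^{K-1})\to\infty$.*

Thus the stability of NGN for all $c$ does not survive any fixed positive momentum. When $\beta$ is bounded away from one, our example consists of a single function, so the divergence is deterministic.

The factor $(1-\beta)^{1/3}$ is caused by adaptivity. If $\gamma_k$ and the reference step-size below are both replaced by $c$, Case 1 in Appendix C proves the bound of Theorem 1 for SGD with momentum for all $cL\le1/3$ and all $\beta$.

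**Key Ingredients of the Proofs.** Like Islamov et al. (2025), we start from the moving-average form of momentum (Ghadimi et al., 2015; Sebbouh et al., 2021). The difficulty is the term $\lambda\gamma_k\langle\nabla f_{S_k}(x^k),x^k-x^{k-1}\rangle$. For a constant step-size, convexity turns it into a telescoping sum. For the NGN step-size it does not.

We compare $\gamma_k$ with a reference step-size that uses the current loss but the gradient norm *at $x^*$*. The reference step is the gradient of a convex function of $f_{S_k}$, so its contribution telescopes. The remainder is squared against a kinetic energy term, a standard device for inertial methods (Alvarez and Attouch, 2001). For small $cL$, the resulting error is of order $\lambda(cL)^3$ times the term $\gamma_k\|\nabla f_{S_k}(x^k)-\nabla f_{S_k}(x^*)\|^2/L$ supplied by smoothness. It is absorbed entirely and adds no noise.

Theorems 1 and 2 are proved in Appendices A–D, and Theorem 3 in Appendix E.

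## 5 Conclusion and Future Work

On smooth convex problems, the largest safe value of $cL$ for NGN-M has order $(1-\beta)^{1/3}/\beta^2$. Below a constant multiple of this value, momentum affects only a transient term of our bound.

Several questions remain. We have not located the exact boundary, and the constant $C$ produced by our proof is large. Our example for $\beta$ near one uses sampling, and we do not know whether the full-batch threshold has the same order there. Last-iterate rates and the diagonal variants of NGN-M are not treated.

## References

- F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 2001.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
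- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
- R. Islamov, N. Ajroldi, A. Orvieto and A. Lucchi. Enhancing optimizer stability: Momentum adaptation of the NGN step-size. NeurIPS, 2025. We quote arXiv:2508.15071.
- N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. AISTATS, 2021.
- D. Oikonomou and N. Loizou. Stochastic Polyak step-sizes and momentum: Convergence guarantees and practical performance. arXiv:2406.04142, 2024.
- F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.
- A. Orvieto and L. Xiao. An adaptive stochastic gradient method with non-negative Gauss-Newton stepsizes. arXiv:2407.04358, 2024.
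- F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: A theoretical perspective. ICML, 2026.
- F. Schaipp, R. Ohana, M. Eickenberg, A. Defazio and R. M. Gower. MoMo: Momentum models for adaptive learning rates. ICML, 2024.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- J. Zhang, Q. Shi and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

# Appendix

## A Equivalent Formulation of NGN-M

Throughout the appendix,

$$A=\frac{1+\beta}{1-\beta}=1+2\lambda,\qquad\Lambda=(1+\beta)\lambda=\beta A.$$

Let $u^k=\gamma_k\nabla f_{S_k}(x^k)$, $d^k=x^k-x^{k-1}$ and $z^k=x^k+\lambda d^k$. The update of NGN-M gives

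$$(1+\lambda)d^{k+1}=\lambda d^k-u^k,\qquad z^{k+1}=z^k-u^k.\tag{3}$$

**Lemma 1.** *The quantity $W_k=\|z^k-x^*\|^2+\lambda(1+\lambda)\|d^k\|^2$ satisfies*

$$W_{k+1}-W_k=-2\langle u^k,x^k-x^*\rangle+(1+\beta)\|u^k\|^2-2\Lambda\langle u^k,d^k\rangle-\Lambda\|d^k\|^2.$$

*Proof.* By (3),

$$\begin{aligned}\|z^{k+1}-x^*\|^2-\|z^k-x^*\|^2&=\|u^k\|^2-2\lambda\langle u^k,d^k\rangle-2\langle u^k,x^k-x^*\rangle,\\(1+\lambda)^2\big(\|d^{k+1}\|^2-\|d^k\|^2\big)&=\|u^k\|^2-2\lambda\langle u^k,d^k\rangle-A\|d^k\|^2.\end{aligned}$$

Add $\beta$ times the second line to the first, and use $\beta(1+\lambda)=\lambda$. ∎

## B Technical Lemmas and Definitions

**Lemma 2 (Taylor et al., 2017).** *Let $(x_j,g_j,F_j)$ be a finite family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is a convex $L$-smooth function with value $F_j$ and gradient $g_j$ at each $x_j$ if and only if*

$$F_j-F_k-\langle g_k,x_j-x_k\rangle\ge\frac{\|g_j-g_k\|^2}{2L}\qquad\text{for all }j,k.\tag{4}$$

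The lemma extends to countable families that contain $(0,0,0)$. Indeed, interpolate an increasing sequence of finite subfamilies containing this triple. The interpolants and their gradients vanish at the origin, and the gradients are $L$-Lipschitz. By Arzelà–Ascoli, a subsequence converges locally uniformly together with its gradients. The limit is convex, is $L$-smooth and interpolates the whole family.

**Notation for one step.** Fix $c$, and put $\kappa=cL$ and $\rho=c/(1+\kappa)$. For a point $x$ and a batch $S$, let $g=\nabla f_S(x)$, $g^*=\nabla f_S(x^*)$ and

$$F=f_S(x),\qquad h=F-f_S^*,\qquad\Delta=f_S(x^*)-f_S^*,$$

$$G=\frac{\|g\|^2}{2L},\qquad G^*=\frac{\|g^*\|^2}{2L},\qquad B=\frac{\|g-g^*\|^2}{2L}.$$

Smoothness, non-negativity and (4) give

$$G\le h\le F,\qquad G^*\le\Delta,\qquad\langle g,x-x^*\rangle\ge h-\Delta+B.\tag{5}$$

Also $\mathbb E[h-\Delta]=f(x)-f^*$ and $\mathbb E\Delta=\sigma_{\rm int}^2$. Let $t=G/F\in[0,1]$, with $t=0$ if $F=0$. The NGN step-size is $\gamma=c/(1+\kappa t)\in[\rho,c]$.

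**Definition (Reference step-size and potential).** For $y>0$ let

$$\psi_S(y)=\min\Big\{\frac43\rho,\ \frac{c}{1+\kappa\min\{1,G^*/y\}}\Big\},$$

and extend $\psi_S$ to $y=0$ by continuity. Set

$$\tilde\gamma=\psi_S(F),\qquad\Phi_c(x)=\mathbb E\int_{f_S^*}^{f_S(x)}\psi_S(y)\,dy.$$

**Lemma 3 (Potential).** *$\Phi_c(x)$ is non-decreasing in $c$. For all $x$ and $x'$,*

$$0\le\Phi_c(x)\le\tfrac43\rho\,\big(f(x)-f^*+\sigma^2_{\rm int}\big),\qquad\mathbb E\big[\tilde\gamma\langle g,x'-x\rangle\big]\le\Phi_c(x')-\Phi_c(x).$$

*Proof.* The function $\psi_S$ takes values in $[\rho,\frac43\rho]$ and is non-decreasing in both $c$ and $y$. This gives the monotonicity and the first pair of bounds. Monotonicity in $y$ and convexity of $f_S$ give

$$\int_{f_S(x)}^{f_S(x')}\psi_S(y)\,dy\ge\tilde\gamma\big(f_S(x')-f_S(x)\big)\ge\tilde\gamma\langle g,x'-x\rangle.$$

Take expectations. ∎

**Lemma 4 (Small step-sizes).** *If $\kappa\le\min\{1/3,\bar\kappa(\beta)/4\}$, then $\Lambda L(\gamma-\tilde\gamma)^2G\le\gamma B$.*

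*Proof.* We may assume $F>0$. Since $c\le\frac43\rho$, we have $\tilde\gamma=c/(1+\kappa\tilde t)$ with $\tilde t=\min\{1,G^*/F\}$. Both $t$ and $\tilde t$ lie in $[0,1]$, so

$$|\gamma-\tilde\gamma|=\gamma\tilde\gamma L|t-\tilde t|\le2\kappa\gamma\big|\sqrt t-\sqrt{\tilde t}\big|\le2\kappa\gamma\frac{|\sqrt G-\sqrt{G^*}|}{\sqrt F}\le2\kappa\gamma\sqrt{B/F}.$$

Using $G\le F$ and $\gamma L\le\kappa$, we get $\Lambda L(\gamma-\tilde\gamma)^2G\le4\Lambda\kappa^3\gamma B$.

If $\beta\le3/4$, then $\Lambda\le21/4$ and $4\Lambda\kappa^3\le21/27$. If $\beta>3/4$, then $\kappa^3\le(1-\beta)/(64\beta^6)$ gives $4\Lambda\kappa^3\le1/(8\beta^5)<1$. ∎

**Lemma 5 (Large step-sizes).** *If $1/3<\kappa\le\bar\kappa(\beta)/4$, then*

$$(1+\beta)\gamma^2+\Lambda(\gamma-\tilde\gamma)^2\le(1+\alpha)\gamma^2,\qquad\text{where }\alpha=\frac{6}{5\sqrt\kappa}.$$

*Proof.* Let $\omega=1/\sqrt\kappa$. The hypothesis gives $\beta\le\omega/2$. It also gives $\beta<3/4$, since otherwise $4\beta^2\kappa>3/4>(1-\beta)^{1/3}$. Hence $A<7$.

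Since $\tilde\gamma/\gamma\in[\frac1{1+\kappa},\frac43]$, we have $|\gamma-\tilde\gamma|\le\vartheta\gamma$ with $\vartheta=\max\{\frac13,\frac\kappa{1+\kappa}\}$. It suffices to show $A\vartheta^2\le7/5$, because then $\beta+\Lambda\vartheta^2\le\frac{12}5\beta\le\alpha$.

If $\kappa\le3/4$, then $\vartheta\le3/7$ and $A\vartheta^2\le9/7$. If $\kappa>3/4$, then $\omega<2/\sqrt3$ and $\vartheta=1/(1+\omega^2)$. Therefore

$$A\vartheta^2\le\frac{2+\omega}{(2-\omega)(1+2\omega^2)}\le\frac75,$$

where the last step follows from

$$7(2-\omega)(1+2\omega^2)-5(2+\omega)=(2-3\omega)^2+\omega^2(19-14\omega)\ge0.\qquad∎$$

## C Convergence of NGN-M

Let $\mathcal N(c)=64cL\sigma^2_{\rm int}+50\max\{2cL-1,0\}\sigma^2_{\rm pos}$. We allow a hyperparameter $c_k$ that depends on the step, and define

$$\rho_k=\frac{c_k}{1+c_kL},\qquad V_k=W_k+2\Lambda\Phi_{c_k}(x^{k-1})\ge0.$$

**Lemma 6 (Descent).** *If $c_{k+1}\le c_k$ and $c_kL\le\bar\kappa(\beta)/4$, then*

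$$\mathbb E_kV_{k+1}\le V_k-\frac{\rho_k}2\big(f(x^k)-f^*-\mathcal N(c_k)\big).$$

*Proof.* Use the notation of Appendix B with $c=c_k$, $x=x^k$ and $S=S_k$. Completing the square gives

$$-2\gamma\langle g,d^k\rangle-\|d^k\|^2\le-2\tilde\gamma\langle g,d^k\rangle+(\gamma-\tilde\gamma)^2\|g\|^2.$$

By Lemma 1 and (5), it follows that $W_{k+1}-W_k\le-2R-2\Lambda\tilde\gamma\langle g,d^k\rangle$, where

$$R=\gamma(h-\Delta+B)-L\big[(1+\beta)\gamma^2+\Lambda(\gamma-\tilde\gamma)^2\big]G.$$

By Lemma 3,

$$-\mathbb E_k\big[\tilde\gamma\langle g,d^k\rangle\big]\le\Phi_{c_k}(x^{k-1})-\Phi_{c_k}(x^k)\le\Phi_{c_k}(x^{k-1})-\Phi_{c_{k+1}}(x^k).$$

Hence $\mathbb E_kV_{k+1}\le V_k-2\mathbb E_kR$, and it remains to prove

$$\mathbb E_kR\ge\frac\rho4\big(f(x)-f^*-\mathcal N(c)\big).\tag{6}$$

*Case 1: $\kappa\le1/3$.* Lemma 4, together with $G\le h$ and $\rho\le\gamma\le c$, gives

$$R\ge\gamma(1-2\kappa)h-\gamma\Delta\ge\rho(1-2\kappa)h-c\Delta=\rho(1-2\kappa)(h-\Delta)-3\kappa\rho\Delta.$$

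Thus $\mathbb E_kR\ge\frac\rho3(f(x)-f^*)-3\kappa\rho\sigma_{\rm int}^2$, which implies (6).

*Case 2: $\kappa>1/3$.* Young's inequality gives $B\ge\frac34G-3G^*\ge\frac34G-3\Delta$. With Lemma 5 we obtain

$$R\ge\gamma(h-JG)-4c\Delta,\qquad J:=(1+\alpha)\gamma L-\tfrac34.\tag{7}$$

We claim that

$$\gamma(h-JG)\ge\frac\rho4\big(h-50\max\{2\kappa-1,0\}f_S^*\big).\tag{8}$$

If $\kappa\le9/16$, then $J\le\kappa+\frac65\sqrt\kappa-\frac34\le\frac34$. So $h-JG\ge h/4$, and (8) follows.

If $\kappa>9/16$, put $s=1/(1+\kappa t)$. Then $\gamma Lt=\kappa st=1-s$, so

$$1-Jt=s+\tfrac34t-\alpha(1-s).$$

By the AM–GM inequality and $2\sqrt{3/8}>6/5$,

$$\alpha(1-s)\le\tfrac65\sqrt{(1-s)/\kappa}=\tfrac65\sqrt{st}\le\tfrac34s+\tfrac12t.$$

Consequently,

$$1-Jt\ge\frac{s+t}4\ge\frac{1+\kappa t}{4(1+\kappa)}=\frac\rho{4\gamma}.$$

Since $h-JG=F(1-Jt)-f_S^*$, we get $\gamma(h-JG)\ge\frac\rho4h-cf_S^*$. For $\kappa\ge9/16$ we have $c=(1+\kappa)\rho\le\frac{50}4(2\kappa-1)\rho$. This proves (8).

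Finally, $4c=4(1+\kappa)\rho\le16\kappa\rho$ and $\mathbb E_kh\ge f(x)-f^*$. Taking expectations in (7) and (8) gives (6). ∎

**Proof of Theorem 1.** Since $d^0=0$ and $\Lambda\le2\lambda$, Lemma 3 gives

$$2V_0\le2\|x^0-x^*\|^2+11\lambda\rho_0\mathcal E_0.\tag{9}$$

Apply Lemma 6 with $c_k=c$, take expectations, and sum over $k<K$. Since $V_K\ge0$,

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\big[f(x^k)-f^*\big]\le\frac{2V_0}{\rho K}+\mathcal N(c).$$

Together with (9), this is the stated bound. If $c=\Theta(1/\sqrt K)$, then $cL\le\min\{1/2,\bar\kappa(\beta)/4\}$ for all large $K$, and the rate follows. ∎

## D Convergence of NGN-M with Decaying Step-size

**Proof of Theorem 2.** Let $k_0$ be the first index with $c_{k_0}L\le\min\{1/2,\bar\kappa(\beta)/4\}$. For $K>k_0$, summing Lemma 6 gives

$$\sum_{k=k_0}^{K-1}\rho_k\,\mathbb E\big[f(x^k)-f^*\big]\le2\,\mathbb EV_{k_0}+64Lc_0^2\sigma_{\rm int}^2(1+\ln K).$$

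The iterates $x^0,\dots,x^{k_0}$ take finitely many values. So $\mathbb EV_{k_0}$ and the omitted terms with $k<k_0$ are finite and independent of $K$.

Add the omitted terms, divide by $\sum_{k<K}\rho_k\ge c_0\sqrt K/(1+c_0L)$, and apply Jensen's inequality. This gives the rate. When $k_0=0$, inequality (9) gives the explicit bound. ∎

## E Divergence of NGN-M

Apart from $\beta$, $\lambda$ and $A$, auxiliary symbols in this appendix are local to each subsection.

### E.1 Momentum Close to One

**Proposition 1.** *There are absolute constants $\beta_0\in(0,1)$ and $C_1>0$ such that the conclusion of Theorem 3 holds in dimension two whenever $\beta\in[\beta_0,1)$, $L=2$ and $c=C_1(1-\beta)^{1/3}$.*

*Proof.* **Step 1: the losses.** Identify $\mathbb R^2$ with $\mathbb C$. Let

$$v(\theta)=1+\varepsilon\big(\sin\theta+\tfrac12\sin2\theta\big),\qquad\phi=v^{3/2},\qquad p(x)=\tfrac12|x|^2\phi(\arg x).$$

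The function $p$ is $C^1$, with $\nabla p(x)=(\phi+\frac i2\phi')x$. Away from the origin, its Hessian in the polar frame is

$$\begin{pmatrix}\phi&\phi'/2\\\phi'/2&\phi+\phi''/2\end{pmatrix}.$$

Fix $\varepsilon>0$ so small that the eigenvalues always lie in $[1/2,2]$. Then $p$ is convex and $2$-smooth, and $\phi\in[1/2,2]$.

Set $f_j(x)=p(e^{2\pi ij/n}x)$ for $j=1,\dots,n$, with $n$ chosen below. These losses vanish at the origin, and $f(x)\ge|x|^2/4$. The NGN step-size times the gradient of $f_j$ at $x$ equals $\mu(\arg x+2\pi j/n)\,x$, where

$$\mu=\frac{c\,(\phi+\frac i2\phi')}{1+c\big(\phi+\phi'^2/(4\phi)\big)}.$$

**Step 2: the mean step rotates.** Write $\operatorname{av}$ for the average over a period, and let $\operatorname{av}\mu=a+ib$. Then $0<a\le2c$. We have $\operatorname{av}\phi'=\operatorname{av}(\phi\phi')=0$ and

$$\operatorname{av}\frac{\phi'^3}\phi=\frac{27}8\varepsilon^3\operatorname{av}\big[(\cos\theta+\cos2\theta)^3\big]=\frac{81}{32}\varepsilon^3.$$

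Expanding in $c$ gives $b=-\frac{81}{256}\varepsilon^3c^2+\mathcal O(c^3)$. So there are absolute constants $b_0,c_1>0$ such that $|b|\ge b_0c^2$ for $c\le c_1$.

Define $C_1$ by $b_0^2C_1^3=5$, and choose $\beta_0\in(0,1)$ with $C_1(1-\beta_0)^{1/3}\le c_1$. For the stated parameters, $b^2\ge5c(1-\beta)>2a/A$. Hence

$$(1-a/A)^2+b^2>1.\tag{10}$$

**Step 3: an unstable root.** Let $\zeta_1=re^{i\theta}$ and $\zeta_2=(\beta/r)e^{-i\theta}$, with $r\ge\sqrt\beta$, be the roots of

$$\zeta^2-\big(1+\beta-(1-\beta)(a+ib)\big)\zeta+\beta.$$

Taking real and imaginary parts of their sum gives

$$(r+\beta/r)\cos\theta=(1+\beta)(1-a/A),\qquad(r-\beta/r)\sin\theta=-(1-\beta)b.$$

If $r\le1$, then $r+\beta/r\le1+\beta$ and $0\le r-\beta/r\le1-\beta$. This forces $|\cos\theta|\ge|1-a/A|$ and $|\sin\theta|\ge|b|$, contradicting (10). Thus $r>1>|\zeta_2|$.

**Step 4: a finite sum suffices.** The iteration can be written as

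$$x^{k+1}=(\zeta_1+\zeta_2)x^k-\zeta_1\zeta_2x^{k-1}+\xi^k,\qquad|\mathbb E_k\xi^k|\le\delta_n|x^k|.$$

Here $\delta_n\to0$ as $n\to\infty$, because the Riemann sums of $\mu$ converge uniformly in the shift.

Let $w_1^k=x^k-\zeta_2x^{k-1}$ and $w_2^k=x^k-\zeta_1x^{k-1}$. Then

$$w_l^{k+1}=\zeta_lw_l^k+\xi^k\quad(l=1,2),\qquad x^k=\frac{\zeta_1w_1^k-\zeta_2w_2^k}{\zeta_1-\zeta_2}.$$

Take $x^{-1}=x^0=1$, so that $w_1^0\ne0$. As in Chetaev's instability method, we use an indefinite form $Q_k=|w_1^k|^2-\tau|w_2^k|^2$, with $\tau\in(0,1]$ so small that $Q_0>0$. Expanding $Q_{k+1}$ and dropping the non-negative term $(1-\tau)|\xi^k|^2$ gives

$$\mathbb E_kQ_{k+1}-rQ_k\ge(r^2-r)|w_1^k|^2+\tau\big(r-|\zeta_2|^2\big)|w_2^k|^2-C'\delta_n\big(|w_1^k|^2+|w_2^k|^2\big),$$

where $C'$ depends only on $\zeta_1$ and $\zeta_2$.

For $n$ large enough, the right-hand side is non-negative. Then $\mathbb EQ_k\ge r^kQ_0$ for all $k$. Finally,

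$$Q_k\le2|x^k|^2+2|x^{k-1}|^2\le8\big(f(x^k)+f(x^{k-1})\big).\qquad∎$$

### E.2 Momentum Bounded Away from One

**Proposition 2.** *For every $\beta_0\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $\beta\in(0,\beta_0]$ and $c=L=1/(\lambda\varepsilon^3)$. Then there are a convex $L$-smooth function $f$ on a finite-dimensional space, with minimum value zero, and a point $x^0$, such that full-batch NGN-M satisfies $f(x^k)\ge\frac12(1+\lambda\varepsilon^3)^k$ for all $k$.*

We first describe a trajectory that neither gains nor loses energy. We then let the loss and the step-size oscillate in opposite phase, which makes the trajectory grow. Finally we fit a function to it using Lemma 2.

*Proof.* All constants in $\mathcal O(\cdot)$ depend only on $\beta_0$, and $\varepsilon$ is sufficiently small in terms of $\beta_0$. In particular, $\lambda=\mathcal O(1)$.

**Step 1: a neutral configuration.** Let $\nu=(1+2\beta)/3$. For an integer $M\ge3$, put $\delta_l=(2l-1)\nu^{l-1}$ for $1\le l\le M$, and $\delta_l=0$ for $l>M$. Define

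$$\Gamma^0_m=\frac1A\sum_{l>|m|}\delta_l\qquad(m\in\mathbb Z).$$

Then $\Gamma_m^0=0$ for $|m|\ge M$, and

$$A\sum_m\Gamma^0_me^{im\theta}=\sum_{l=1}^M(2l-1)\nu^{l-1}\frac{\sin((l-\frac12)\theta)}{\sin(\theta/2)}.$$

As $M\to\infty$, the right-hand side converges uniformly in $\theta$ and in $\beta\in[0,\beta_0]$. By the identity $\sum_{l\ge1}(2l-1)w^{l-1}=(1+w)/(1-w)^2$, its limit is

$$\frac{(1-\nu)(1+4\nu+\nu^2+2\nu\cos\theta)}{|1-\nu e^{i\theta}|^4}\ge\frac{1-\nu}4.$$

We can therefore fix $M$ and $\eta>0$, depending only on $\beta_0$, such that

$$\sum_m\Gamma_m^0e^{im\theta}\ge\eta\qquad\text{for all }\theta.\tag{11}$$

Next define

$$H_m=\frac{(1+\beta)\Gamma^0_m-\beta\Gamma^0_{m+1}-\Gamma^0_{m-1}}{1-\beta}.$$

Then $H_0=1$, and for $m\ge1$,

$$H_m=\frac{\beta\delta_{m+1}-\delta_m}{1+\beta},\qquad H_{-m}=\frac{\delta_{m+1}-\beta\delta_m}{1+\beta}.$$

Both are non-positive for $m\ge M$. For $1\le m<M$, we have $H_m\le\max\{0,H_1\}=\max\{0,2\beta-1\}$, because $\beta\nu(2m+1)-(2m-1)$ decreases in $m$. In the same range,

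$$H_{-m}=\nu^{m-1}\Big(1+\frac{(m-1)(1-\nu)}{1+\beta}\Big)\le\big(1-(1-\nu)^2\big)^{m-1}$$

by Bernoulli's inequality. After decreasing $\eta$, we obtain

$$H_0=H_{-1}=1,\qquad H_m\le1-\eta\quad\text{for }m\notin\{0,-1\}.\tag{12}$$

**Step 2: perturbing the inner products.** Let $y_k$, $k\in\mathbb Z$, be formal symbols. Give their span a symmetric bilinear form $\langle y_j,y_k\rangle=\Gamma_{jk}$ such that $\Gamma_{j+2,k+2}=\Gamma_{jk}$ for all $j,k$, and $\Gamma_{jk}=\Gamma^0_{j-k}$ for $|j-k|\ge3$. Six entries remain free: $\Gamma_{kk}$, $\Gamma_{k-1,k}$ and $\Gamma_{k-1,k+1}$ for $k=0,1$.

For $q\in[1,2]$, set

$$\xi^k=q^ky_k,\qquad d^k=\xi^k-\xi^{k-1},\qquad z^k=\xi^k+\lambda d^k,\qquad u^k=\frac{(1+\beta)\xi^k-\beta\xi^{k-1}-\xi^{k+1}}{1-\beta}.$$

These vectors satisfy (3). Define

$$(U_k,P_k,Z_k,T_k,D_k)=q^{-2k}\big(\langle u^k,u^k\rangle,\langle u^k,d^k\rangle,\langle z^k,z^k\rangle,\langle u^k,\xi^k\rangle,\langle d^k,d^k\rangle\big).$$

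These quantities are $2$-periodic in $k$ and linear in the six free entries. Bilinearity and (3) give

$$q^2D_{k+1}=\beta^2D_k-2\beta(1-\beta)P_k+(1-\beta)^2U_k,\tag{13}$$

$$Z_k=(1+\lambda)\Gamma_{kk}-\lambda q^{-2}\Gamma_{k-1,k-1}+\lambda(1+\lambda)D_k,\tag{14}$$

$$q^2Z_{k+1}=Z_k-2T_k-2\lambda P_k+U_k.\tag{15}$$

The linear map from the six free entries to $(U_k,P_k,Z_k)_{k=0,1}$ is invertible. To see this, suppose that all six outputs vanish. Then (13) and periodicity give $D_k=0$, and (14) and periodicity give $\Gamma_{kk}=0$. Now $D_k=0$ forces $\Gamma_{k-1,k}=0$. Finally, $0=P_k=\Gamma_{k-1,k+1}/(1-\beta)$.

The matrix of this map is smooth in $(\beta,q)$ on the compact set $[0,\beta_0]\times[1,2]$. Its inverse is therefore bounded and Lipschitz there.

For $q=1$ and $\Gamma_{jk}=\Gamma^0_{j-k}$, we have $\langle u^k,y_{k+m}\rangle=H_m$. By (12), $T_k=1$ and $P_k=0$. Moreover, $Z_k$ equals a constant $Z=\mathcal O(1)$, and (15) gives $U_k=2$.

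Now take

$$q^2=1+\lambda\varepsilon^3,\qquad\phi_k=1+(-1)^k\varepsilon,\qquad\gamma_k=1-(-1)^k\varepsilon,$$

and choose the free entries so that

$$U_k=2\gamma_k\phi_k(1-\gamma_k/c),\qquad P_k=2(-1)^k\varepsilon-\varepsilon^2,\qquad Z_k=Z+2(-1)^k\lambda\varepsilon.\tag{16}$$

These values are within $\mathcal O(\varepsilon)$ of $(2,0,Z)$. Hence $\Gamma_{jk}=\Gamma^0_{j-k}+\mathcal O(\varepsilon)$ for $|j-k|\le2$.

Substituting (16) into (15), the alternating terms in $P_k$ and $Z_k$ cancel. We obtain the two relations that drive the construction:

$$s_k:=\frac{T_k}{\gamma_k}-\phi_k=\lambda\varepsilon^2\big(1+\mathcal O(\varepsilon)\big),\qquad P_k=\gamma_k(\phi_k-\phi_{k-1})+\varepsilon^2.\tag{17}$$

**Step 3: realization in finite dimension.** Choose an even $N>2M+2$ with $q^{-(N-M)}\le\lambda\varepsilon^3$. Consider the symmetric $N\times N$ matrix with entries $\sum_{m\in\mathbb Z}\Gamma_{j,k+mN}$, indexed modulo $N$.

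This matrix is the sum of a circulant matrix, whose eigenvalues are at least $\eta$ by (11), and a symmetric matrix with at most five non-zero entries per row, each of size $\mathcal O(\varepsilon)$. It is thus positive definite for small $\varepsilon$, whatever the value of $N$.

So it is the Gram matrix of an $N$-periodic sequence of vectors in $\mathbb R^N$, which we again call $y_k$. These vectors satisfy:

- $\|y_k\|=\mathcal O(1)$;
- $\langle y_j,y_k\rangle=\Gamma_{jk}$ if $|j-k|\le M+1$;
- $\langle y_j,y_k\rangle=0$ if $\operatorname{dist}(j-k,N\mathbb Z)\ge M$.

In particular, (16) and (17) hold for them.

**Step 4: a trajectory that starts at rest.** Add one dimension, with a unit vector $e$ orthogonal to all $y_k$. For $k\ge0$ define

$$x^k=\xi^k+\varepsilon^{-1}\beta^ke,\qquad F_k=q^{2k}\phi_k,$$

and put $x^{-1}=x^0$. For $k\ge1$ let $g^k=u^k/\gamma_k$. Since $\beta^{k+1}=\beta^k+\beta(\beta^k-\beta^{k-1})$,

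$$x^{k+1}=x^k-(1-\beta)\gamma_kg^k+\beta(x^k-x^{k-1})\qquad(k\ge1).$$

The first equation in (16) is equivalent to $1/\gamma_k=1/c+\|g^k\|^2/(2F_k)$. Thus $\gamma_k$ is the NGN step-size for the value $F_k$ and the gradient $g^k$.

For the first step, let $\hat u=(x^0-x^1)/(1-\beta)=\varepsilon^{-1}e+\mathcal O(1)$. Since $1/c=\mathcal O(\varepsilon^3)$, the equation

$$2\hat\gamma\phi_0(1-\hat\gamma/c)=\|\hat u\|^2$$

has a root $\hat\gamma=(1+\mathcal O(\varepsilon))/(2\varepsilon^2)$. Put $g^0=\hat u/\hat\gamma=2\varepsilon e+\mathcal O(\varepsilon^2)$. Then $\hat\gamma$ is the NGN step-size for $(F_0,g^0)$, and $x^1=x^0-(1-\beta)\hat\gamma g^0$. Also,

$$\langle g^0,x^j\rangle=2\beta^j+\mathcal O(\varepsilon q^j)\qquad(j\ge0).\tag{18}$$

**Step 5: interpolation.** Add the triple $(x^*,g^*,F_*)=(0,0,0)$. Write $q_k=q^k$, $q_*=0$ and

$$E_{jk}=F_j-F_k-\langle g^k,x^j-x^k\rangle.$$

Since $\|g^k\|=\mathcal O(q_k)$, the right-hand side of (4) is $\mathcal O(\lambda\varepsilon^3)(q_j^2+q_k^2)$. For small $\varepsilon$, condition (4) therefore follows once we prove

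$$E_{jk}\ge\eta'\lambda\varepsilon^2(q_j^2+q_k^2)\qquad(j\ne k),\tag{19}$$

with $\eta'>0$ depending only on $\beta_0$.

If $k=*$, then $E_{j*}=F_j\ge q_j^2/2$. If $k=0$, then (18) gives $E_{*0}=1+\mathcal O(\varepsilon)$ and, for $j\ge1$,

$$E_{j0}=q^{2j}-1+2(1-\beta^j)+\mathcal O(\varepsilon q^{2j})\ge\big(1-\beta_0-\mathcal O(\varepsilon)\big)q^{2j}.$$

Now let $k\ge1$. For $j=*$ we have $E_{*k}=q^{2k}s_k$, and (17) applies. For $j\ge0$, put $\tau=q^{j-k}$ and $h_{jk}=q^{-k}\langle g^k,y_j\rangle=\mathcal O(1)$. Since $g^k\perp e$,

$$q^{-2k}E_{jk}=\tau^2\phi_j+s_k-\tau h_{jk}.\tag{20}$$

There are three cases.

*(a) $j=k-1$.* The definition of $P_k$ and (17) give

$$q^{-2k}E_{jk}=q^{-2}\phi_{k-1}-\phi_k+P_k/\gamma_k=\varepsilon^2+\mathcal O(\varepsilon^3).$$

*(b) $|j-k|\le M$ and $j\notin\{k-1,k\}$.* Here $\tau=1+\mathcal O(\varepsilon)$ and $h_{jk}=H_{j-k}+\mathcal O(\varepsilon)$. By (12), the quantity (20) is at least $\eta-\mathcal O(\varepsilon)$.

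*(c) $|j-k|>M$.* If $|j-k|<N-M$, then $h_{jk}=0$ by Step 3. Otherwise $\tau/(1+\tau^2)\le q^{-(N-M)}\le\lambda\varepsilon^3$. In either case, (20) is at least

$$\tfrac12\tau^2+\tfrac12\lambda\varepsilon^2-\mathcal O(\lambda\varepsilon^3)(1+\tau^2)\ge\tfrac14\lambda\varepsilon^2(1+\tau^2).$$

Since $\lambda=\mathcal O(1)$, each of these bounds implies (19).

By Lemma 2 and its countable extension, some convex $L$-smooth function $f$ on $\mathbb R^{N+1}$ interpolates all the triples. It satisfies $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$. By Step 4 and induction, NGN-M started at $x^0$ generates exactly the sequence $x^k$. Finally, $f(x^k)=F_k\ge q^{2k}/2$. ∎

### E.3 Proof of Theorem 3

Take $\beta_0$ and $C_1$ from Proposition 1, and take $\varepsilon$ from Proposition 2 for this $\beta_0$. Let $C=\max\{2C_1,\varepsilon^{-6}\}$.

For each $\beta\in(0,1)$, one of the two propositions gives a divergent instance with some parameters $(c',L')$. Their product is either $2C_1(1-\beta)^{1/3}$ or $\varepsilon^{-6}(1-\beta)^2/\beta^2$. In both cases,

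$$c'L'\le C\bar\kappa(\beta)\le cL.$$

Multiply every loss by $c'/c$. The new losses are $L$-smooth. NGN-M with hyperparameter $c$ on the new losses has the same iterates as NGN-M with hyperparameter $c'$ on the old ones, so the exponential lower bound carries over. ∎
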